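# The Price of Private Cross-Gradients: Optimal Noise and Speedup in Decentralized Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-gradient methods handle non-IID data by having each agent evaluate its gradient at every neighbor's model. One record then enters $k$ messages, and independent privacy noise must grow until it cancels the gain from averaging. We determine what this exchange must cost under zero-concentrated differential privacy when all messages are observed. We connect the models by an electrical network and use its Gaussian free field as the noise. Consider arbitrary smooth losses with clipping, in a dimension that is large compared with $k$ and at which privacy noise dominates sampling error. For every configuration of models, we prove that the best such field minimizes the mean squared error among all mechanisms. This holds up to a factor $1+o(1)$ when data are plentiful and, after a linear calibration, up to a universal constant at every signal-to-noise ratio. We then let each agent learn the minimizer of its neighborhood's loss. For well-conditioned strongly convex losses with interior optima, in high dimension and with enough data per agent, our algorithm is instance-optimal up to constants on every topology, against all interactive protocols. In this regime the worst-case speedup from $\Delta$ neighbors is of order $\Delta$ on rings and Ramanujan graphs, $\Delta/\log\Delta$ on two-dimensional tori, and $\Delta^{2/m}$ on tori of dimension $m\ge3$. On some graphs with a constant spectral gap, it is only a constant.

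## I. Introduction

In decentralized learning, agents train models by talking to their neighbors in a graph. When their data differ, an agent's own gradient says little about its neighbors' losses. Cross-gradient methods [2], [3] address this by sending each model to the neighbors, who return their gradients at that model.

These messages expose the data. The DPDL algorithm of Yuan, Xiao, Wang and Li [1] adds independent Gaussian noise to each cross-gradient and recalibrates the results by cosine similarity. Its authors ask how perturbed information can be used efficiently on non-IID data, and they seek both a minimal noise level and a linear speedup.

Their privacy analysis follows the aggregated gradient and does not charge for the separate cross-gradient messages, which an eavesdropper also reads. Once those are charged, an agent with $\Delta$ neighbors must multiply its noise variance by $\Delta$. Averaging over $\Delta$ neighbors divides the variance by $\Delta$ again, so collaboration no longer reduces the privacy noise.

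Is this loss inherent? If all models coincide, one noisy gradient serves everybody. If they are far apart, their gradients can be unrelated. We solve the problem between these extremes, and the answer is an effective resistance. Our contributions are as follows.

- **Optimal noise.** For arbitrary smooth, possibly nonconvex, losses in high dimension, free field noise on the neighbors' models is minimax optimal for every configuration (Theorems 1 and 2). The constant is sharp when data are plentiful. Otherwise a linear calibration is optimal up to a universal constant.
- **Instance-optimal learning.** For strongly convex neighborhood objectives, one algorithm adapts to the unknown geometry of the optimal models. Under conditions on dimension, sample size and interior optima, no private protocol beats it near any instance by more than a conditioning factor (Theorems 3 and 4).
- **A speedup law.** In the same setting we find the worst-case speedup on standard topologies (Corollary 1). It is not monotone in the spectral gap, and among tori dimension two is critical.

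Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the algorithm, Sec. V analyzes it, and Sec. VI treats specific topologies. Sec. VII concludes. The proofs are in the appendices.

## II. Related Literature

Optimal private rates are known when heterogeneous agents train one convex model through an untrusted server [4]. There, all agents are queried at the same point. Here each agent has its own weighted objective, as in personalized learning [5], and is queried at many points.

Noise has been correlated across rounds [6] and, using shared secrets, across agents [7]. Ours is correlated across one agent's query points and needs no secrets. Private variance reduction [8] exploits the small sensitivity of differences between consecutive gradients. We use the same observation on an optimized network of differences. Gaussian process noise was used to release functions in [9], and metric geometry governs the private measures of [10].

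For linear queries, suitably correlated Gaussian noise is known to be near-optimal in several senses:

- up to polylogarithmic factors, which involve the universe size when data are scarce [11];
- in the high-accuracy regime [12];
- among unbiased mechanisms [13].

These are the closest results to Theorem 2. For smooth losses we identify the covariance, obtain the sharp constant against all mechanisms, and lose only a universal constant when data are scarce. Many convex problems can be solved cheaply on a small data universe [14], so our lower bounds rely on allowing all smooth losses.

Several tools are borrowed. Lemma 1 is a variant of the duality for resistance minimization in [15], and our calibration is a Pinsker filter [16]. Lemma 3 combines the van Trees argument [17] with a bound on Fisher information by mutual information [18]. Van Trees arguments were applied to federated privacy in [19]. The new step is to use each agent's optimal noise covariance as its hard loss, with all agents coupled through one parameter.

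## III. System Model and Preliminary

### A. Decentralized Stochastic Learning

There are $N$ agents and a symmetric doubly stochastic matrix $\mathbf W=(w_{ij})$. The neighbors of agent $i$ are $\mathcal N_i=\{j:w_{ij}>0\}$. Agent $i$ holds $n$ independent records from a distribution $\mathcal D_i$. We identify a record $\zeta$ with its loss $F(\cdot;\zeta)$, which may be any function on $\mathbb R^d$ with $L$-Lipschitz gradient. Put

$$f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta),\qquad \mathcal F_j=\sum_i w_{ij}f_i .$$

Aggregating cross-gradients at agent $j$ estimates the gradient of the *neighborhood objective* $\mathcal F_j$. When all $w_{ij}=1/N$, this is the global objective of [1]. Norms of matrices are Frobenius norms unless marked otherwise.

### B. Cross-gradients

Fix an agent and models $X=(x_1,\dots,x_k)$. The cross-gradients of a record form a $k\times d$ matrix $G(\zeta)$. Its $j$th row is the projection of $\nabla F(x_j;\zeta)$ onto the ball of radius $C$, the clipping threshold. Let $\bar G$ be the average over the agent's $n$ records.

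**Definition 1.** Add a ground vertex $0$, and set $\ell_{0j}=C$ and $\ell_{jl}=L\|x_j-x_l\|$ for $j,l\ge1$. A matrix with rows $g_1,\dots,g_k$ is *admissible* if, with $g_0=0$,

$$\|g_j-g_l\|\le \ell_{jl}\qquad(0\le j<l\le k).$$

Projection is nonexpansive, so every $G(\zeta)$ is admissible. Averages of admissible matrices are also admissible.

### C. Differential Privacy

A protocol sends finitely many messages. Each is a function of the sender's records, its private coins and the earlier messages. The adversary sees the whole transcript $\Pi$, which includes the outputs. Two inputs are adjacent if one arises from the other by blanking a record. A blank has zero gradient.

**Definition 2** [20]. A protocol is *$\rho$-private* ($\rho$-zCDP) if, for all adjacent inputs and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the laws of $\Pi$ is at most $\rho\alpha$.

This is a moment bound of the kind used in [1], and it implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Gaussian noise of variance $s^2/(2\rho)$ makes a query of $\ell_2$-sensitivity $s$ $\rho$-private, and budgets add under adaptive composition [20]. Write

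$$\tau=2\rho n^2/d .$$

A single clipped gradient can thus be released with mean squared error $C^2/\tau$.

Our lower bounds use only that the Kullback–Leibler divergence is at most $\rho$. If adjacency means replacing a record, they are unchanged, and our upper bounds hold with $\tau/4$ in place of $\tau$.

## IV. Our Privacy-Preserved Cross-Gradient Algorithm

### A. Cross-Gradient Sharing with Free Field Noise

Let $\mathcal V\subseteq\mathbb R^k$ consist of the vectors whose entries agree on coinciding models. For distinct models, $\mathcal V=\mathbb R^k$. The columns of an admissible matrix lie in $\mathcal V$.

Give each pair with $\ell_{jl}>0$ a conductance $c_{jl}\ge0$. Define an operator $Q_c$ on $\mathcal V$ and an energy $H(c)$ by

$$v^\top Q_cv=\sum_{j<l}c_{jl}(v_j-v_l)^2\quad(v_0=0),\qquad H(c)=\sum_{j<l}c_{jl}\ell_{jl}^2 .$$

We allow only conductances with $Q_c\succ0$. Functions of $Q_c$, such as $Q_c^{-1}$ and $(I-Q_c)_+$, are formed on $\mathcal V$ and extended by zero to $\mathcal V^\perp$. Every admissible $G$ satisfies

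$$\operatorname{tr}(G^\top Q_cG)\le H(c).\tag{1}$$

The agent draws a standard Gaussian matrix $Z$ and releases

$$\ddot G=\bar G+\sqrt{\frac{H(c)}{2\rho n^2}}\;Q_c^{-1/2}Z .\tag{2}$$

Each column of $Q_c^{-1/2}Z$ is the Gaussian free field of the network. Its variance at $j$ is $(Q_c^{-1})_{jj}$, the effective resistance between $j$ and the ground. For positive weights $w=(w_1,\dots,w_k)$, the agent chooses $c$ to attain

$$\Gamma(X,w)^2=\min_c\;H(c)\sum_j w_j^2\,(Q_c^{-1})_{jj}.\tag{3}$$

After normalizing $H(c)=1$, this is a semidefinite program of size polynomial in $k$. It uses only the public models.

### B. Gradient Calibration

When data are scarce, some bias is worthwhile. For unit weights, let

$$\mathcal E(X,\tau)=\min\{H(c):\operatorname{tr}\psi(Q_c)\le\tau\},\qquad \psi(q)=(1-q)_+^2/q .\tag{4}$$

The *calibrated release* uses a minimizer of (4) in (2) and outputs $(I-Q_c)_+\ddot G$. It suppresses the components that vary quickly between nearby models.

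### C. Local Update

For $\mu$-strongly convex losses, set $\kappa=L/\mu$ and

$$T=\lceil2\kappa\ln(2+N\tau)\rceil,\qquad r=1-\frac1{4\kappa},\qquad \rho_t=\frac\rho2\Big(\frac1T+(1-r)r^{T-t}\Big).$$

**Algorithm 1 (at agent $i$).** Start from $x_0^i=0$. For $t=1,\dots,T$:

1. Send $x^i_{t-1}$ to the neighbors.
2. Solve (3) for the models $(x^j_{t-1})_{j\in\mathcal N_i}$ and the weights $(w_{ij})_{j\in\mathcal N_i}$.
3. Compute (2) with budget $\rho_t$, and send its row $\ddot g_t^{ji}$ to neighbor $j$.
4. Let $x^i_t$ be the projection of $x^i_{t-1}-\frac1L\sum_jw_{ij}\ddot g_t^{ij}$ onto the unit ball.

Output $x_T^i$.

## V. Theoretical Analysis

### A. Privacy Preservation and Optimal Noise

**Theorem 1.** *The release (2) is $\rho$-private for every $c$, and Algorithm 1 is $\rho$-private. With the conductances of (3), $\ddot G$ is unbiased for $\bar G$ and*

$$\mathbb E\sum_jw_j^2\|\ddot g_j-\bar g_j\|^2=\Gamma(X,w)^2/\tau .$$

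Independent noise is the special case in which only ground edges are used. For unit weights it costs $kC^2/\tau$ per neighbor. If the models lie at average distance $\delta$ from some point, Lemma 2 shows that the free field costs at most $(C+L\delta\sqrt k)^2/\tau$ per neighbor. Near consensus, the degree therefore disappears from the cost.

To compare with all mechanisms, define

$$\mathrm{Err}^*(X)=\inf_{\rho\text{-private }\hat G}\ \sup_{\mathcal D}\ \mathbb E\big\|\hat G-\mathbb E_{\zeta\sim\mathcal D}G(\zeta)\big\|^2,$$

where $\mathcal D$ ranges over all distributions on $L$-smooth losses. The mechanisms may be biased and nonlinear.

**Theorem 2.** *Let $X$ be any $k$ models in $\mathbb R^d$, and let $\Gamma=\Gamma(X,\mathbf 1)$.*

*(a) For each $\varepsilon\in(0,1)$ there is a constant $A_\varepsilon$, depending only on $\varepsilon$, such that if $\tau\ge A_\varepsilon k$ and $d\ge A_\varepsilon(k+\rho n+\ln\tau)$, then*

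$$(1-\varepsilon)\,\Gamma^2/\tau\le \mathrm{Err}^*(X)\le(1+\varepsilon)\,\Gamma^2/\tau .$$

*(b) There is a universal constant $A$ such that, for every $\tau>0$, if $d\ge A(k+\rho n+\ln(2+\tau))$, then*

$$\mathcal E(X,\tau)/13\le \mathrm{Err}^*(X)\le 6\,\mathcal E(X,\tau).$$

*The upper bounds are attained by (2) and by the calibrated release, respectively.*

The requirement $d\gtrsim\rho n$ says that privacy noise dominates sampling error. The proofs are in Appendices A and B.

### B. Convergence

**Assumption 1.** Every loss is $\mu$-strongly convex and $L$-smooth, and its gradient has norm at most $C$ on the unit ball.

An *instance* is a list of distributions $\mathcal D_1,\dots,\mathcal D_N$. Let $x_j^*$ minimize $\mathcal F_j$ over the unit ball. The *risk* of outputs $\hat x_j$ is $\frac1N\sum_j\mathbb E\|\hat x_j-x_j^*\|^2$. For $N$ models $X$, put

$$\Gamma_i(X)=\Gamma\big((x_j)_{j\in\mathcal N_i},(w_{ij})_{j\in\mathcal N_i}\big),\qquad \Lambda(X)=\frac1N\sum_i\Gamma_i(X)^2 .$$

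Without an argument, $\Gamma_i$ and $\Lambda$ refer to the optimal models $X^*$.

**Theorem 3.** *Under Assumption 1, if $\tau\ge8\kappa T$, then Algorithm 1 has risk at most*

$$\frac{\Lambda}{\mu^2}\Big(\frac{65}\tau+\frac2n\Big).$$

The algorithm does not know $X^*$. The next theorem shows that a protocol tailored to a small neighborhood of the instance cannot do much better.

**Theorem 4.** *Take any $\mathbf W$ and any instance satisfying Assumption 1 with all $\|x_j^*\|\le1/2$. Suppose that $X^*$ spans at most $d/2$ dimensions, which is automatic if $d\ge2N$. Suppose also that*

$$\tau\ge\max_i\Gamma_i^2/\Lambda,\qquad d\ge A\ln(2+N\tau),$$

*where $A$ is universal. Then there is a prior on instances satisfying Assumption 1 with constants $(\mu/2,2L,3C)$ such that:*

*(a) their optimal models $X'$ obey $\frac1N\mathbb E\|X'-X^*\|^2\le\dfrac{\Lambda}{(L+C)^2\tau}$;*

*(b) every $\rho$-private protocol has average risk at least $\dfrac{\Lambda}{140^2(L+C)^2\tau}$.*

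Suppose also that $d\ge\rho n$ and that Theorem 3 applies with the new constants. By (a) and inequality (5) below, Algorithm 1 has average risk $O(\Lambda/(\mu^2\tau))$ under this prior. The two bounds thus match up to $O(((L+C)/\mu)^2)$, a factor that does not depend on the graph. The proofs are in Appendices C and D.

## VI. Speedup on Specific Topologies

Let every agent give weight $1/\Delta$ to each of $\Delta$ neighbors, and let $\lambda$ be the second largest absolute eigenvalue of $\mathbf W$. Let $\mathcal R^*$ be the minimax risk over all $\rho$-private protocols and all instances with $(\mu,L,C)=(1/2,2,6)$. A lone agent has risk of order $1/\tau$, so we call $1/(\tau\mathcal R^*)$ the *speedup*.

**Corollary 1.** *Assume $d\ge\rho n$ and $\min\{d,\tau\}\ge A\ln(2+N\tau)$ for a large universal $A$.*

*(a) On every graph, $1/\Delta\lesssim\tau\mathcal R^*\lesssim1/\Delta+\lambda^2$. In particular, the speedup is $\Theta(\Delta)$ on complete graphs and on non-bipartite Ramanujan graphs.*

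*(b) Let the agents form the torus $\mathbb Z_M^m$. Let the neighbors of an agent be the centered cube of odd side $q\ge3$, where $2q$ divides $M$, so that $\Delta=q^m$. Up to constants depending on $m$, the speedup is*

$$\Delta\quad(m=1),\qquad \Delta/\ln\Delta\quad(m=2),\qquad \Delta^{2/m}\quad(m\ge3).$$

*(c) Let $\Delta\ge2$ and $A\sqrt{\ln\Delta/\Delta}\le\lambda_0\le1/2$. There is a graph with $\lambda\le3\lambda_0/2$ whose speedup is $\Theta(\lambda_0^{-2})$.*

With $\lambda_0=1/2$, part (c) gives graphs of arbitrarily large degree and constant spectral gap on which collaboration reduces the privacy error by only a constant. The loss is caused by heterogeneity. On IID data all optimal models coincide, and Theorem 3 gives risk $O(1/(\Delta\tau))$ on every graph. The proof is in Appendix E.

## VII. Conclusion

For smooth losses in high dimension, the privacy cost of cross-gradients is the effective resistance of an optimized network on the queried models. For strongly convex neighborhood objectives, the same quantity determines the optimal risk and the speedup. We have not determined the sharp dependence on the condition number, the learning rates for small $\tau$, or the learning rates without strong convexity.

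## Appendix A. Proof of Theorem 1

We first establish the dual form of $\Gamma$ and its stability. Let $D=\operatorname{diag}(w)$, let $e_1,\dots,e_k$ be the standard basis, and put $e_0=0$.

**Lemma 1.** *The minimum in (3) is attained at some $c$ for which $K=Q_c^{-1}$ satisfies $H(c)=\operatorname{tr}(DKD)=\Gamma$, and $KD$ is admissible. Moreover,*

$$\Gamma(X,w)=\max\{\operatorname{tr}(D\Phi):\Phi\in\mathbb R^{k\times k}\text{ admissible}\}.$$

*Proof.* The function $H(c)+\operatorname{tr}(DQ_c^{-1}D)$ diverges when $c$ grows without bound or $Q_c$ degenerates, so it has a minimizer. Rescaling $c$ shows that the two terms are equal there and that the minimum is $2\Gamma$.

The derivative in each $c_{jl}$ is nonnegative at the minimizer, which gives

$$\|DK(e_j-e_l)\|^2\le\ell_{jl}^2 .$$

When $\ell_{jl}=0$, the left side vanishes. Hence $KD$ is admissible, and it has value $\Gamma$.

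Conversely, for any admissible $\Phi$, Cauchy–Schwarz and (1) give

$$\operatorname{tr}(D\Phi)=\langle K^{1/2}D,\,Q_c^{1/2}\Phi\rangle\le\sqrt{\operatorname{tr}(DKD)\,H(c)}=\Gamma .\qquad\square$$

**Lemma 2.** *(a) $\Gamma\ge C\|w\|_2$, with equality if all models coincide.*

*(b) If all pairwise distances are at least $s$, then $\Gamma\ge\min\{C,Ls/\sqrt2\}\,\|w\|_1$.*

*(c) $\Gamma(X',w)\le\Gamma(X,w)+L\sum_jw_j\|x_j'-x_j\|$.*

*Proof.* For (a), take every row of $\Phi$ to be $Cw/\|w\|_2$. If the models coincide, all rows must be equal, so this choice is optimal. For (b), take $\Phi=\min\{C,Ls/\sqrt2\}I$.

For (c), the rows of an optimal $\Phi$ for $X'$ define an $L$-Lipschitz map on $X'$. By Kirszbraun's theorem it extends to an $L$-Lipschitz map $\mathbb R^d\to\mathbb R^k$. Compose this with projection onto the ball of radius $C$. Its values on $X$ form an admissible matrix whose $j$th row is within $L\|x_j'-x_j\|$ of that of $\Phi$. $\square$

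Since $\|\mathbf W\|_{\rm op}\le1$, parts (c) and (a) give

$$\sqrt{\Lambda(X')}\le\sqrt{\Lambda(X)}+\frac{L}{\sqrt N}\|X'-X\|,\qquad \Lambda(X)\ge\frac{C^2\|\mathbf W\|^2}{N}\ge\frac{C^2}N .\tag{5}$$

*Proof of Theorem 1.* By (1), blanking a record changes $Q_c^{1/2}\bar G$ by at most $\sqrt{H(c)}/n$. The release (2) applies the Gaussian mechanism to this query and multiplies by $Q_c^{-1/2}$, so it is $\rho$-private. Its weighted error is

$$\frac{d\,H(c)}{2\rho n^2}\operatorname{tr}(DQ_c^{-1}D)=\frac{\Gamma^2}{\tau}.$$

In Algorithm 1, the models and conductances are functions of earlier messages. Agent $i$ uses its records only in its own releases, and $\sum_t\rho_t\le\rho$. Composition finishes the proof. $\square$

## Appendix B. Proof of Theorem 2

We construct hard losses, prove a lower bound for any number of agents, and then specialize to one agent. Appendix D reuses the general form.

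**Fact 1** [21], [22]. Finitely many triples $(x_j,a_j,g_j)$ are the points, values and gradients of an $L$-smooth function on $\mathbb R^d$ if, for all $j,l$,

$$a_l\le a_j+\tfrac12\langle g_j+g_l,x_l-x_j\rangle+\tfrac L4\|x_j-x_l\|^2-\tfrac1{4L}\|g_j-g_l\|^2 .$$

The explicit extension in [22] is measurable in the data. In particular, an admissible matrix whose rows are orthogonal to all the models is the gradient matrix of an $L$-smooth function that vanishes at the models.

**The hard family.** Fix $k$ models, and identify a $p$-dimensional subspace orthogonal to them with $\mathbb R^p$. Fix $\varepsilon\in(0,1]$ and a $k\times k$ matrix $J\succeq I/\varepsilon$. For each agent $i$, fix

- a diagonal matrix $D_i\succeq0$, with $\sum_iD_i=I$;
- a $k\times k$ matrix $\Phi_i$ whose rows on the support of $D_i$ are admissible;
- a number $\beta_i\in[0,1]$.

Draw $\Theta\in\mathbb R^{k\times p}$ with independent $\mathcal N(0,J^{-1})$ columns. Each record of agent $i$ is generated from a matrix $Z$, equal to $\beta_i\Theta$ plus a fresh standard Gaussian matrix. Let

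$$G=\frac{\Phi_iZ}{(1+\varepsilon)\sqrt p}.$$

If $G$ is admissible on the support of $D_i$, let $h_{i,Z}$ be the function from Fact 1 with these gradients. Otherwise let $h_{i,Z}=0$.

Let $\bar Y$ have rows $\bar y_j=\sum_i(D_i)_{jj}\,\mathbb E[\nabla h_{i,Z}(x_j)\mid\Theta]$, and put

$$S=\sum_i\beta_iD_i\Phi_i,\qquad b=\sum_i\beta_i^2,\qquad Y=\frac{S\Theta}{(1+\varepsilon)\sqrt p}.$$

**Lemma 3.** *(a) $\mathbb E\|\bar Y-Y\|^2\le2k^2C^2e^{-p\varepsilon^2/16}$.*

*(b) Suppose each record is a fixed function of its $(i,Z)$. Let $\hat Y$ be computed from the transcript of a $\rho$-private protocol. For every symmetric $B$ with $\|B\|_{\rm op}\le1$,*

$$\mathbb E\|\hat Y-Y\|^2\ge\frac{(\operatorname{tr}SB)^2}{(1+\varepsilon)^2\big(\operatorname{tr}(BJB)+\tau b\,d/p\big)} .$$

*Proof.* (a) Unconditionally, the columns of $Z$ are independent centered Gaussians with covariance at most $(1+\varepsilon)I$. For each relevant pair, $\|g_j-g_l\|^2$ is therefore stochastically dominated by $\ell_{jl}^2\chi_p^2/((1+\varepsilon)p)$. By the Chernoff bound, the event $\mathcal B$ that $G$ is inadmissible has probability at most $k^2e^{-p\varepsilon^2/8}$.

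Also $\mathbb E\|g_j\|^4\le3C^4$, so Cauchy–Schwarz gives

$$\mathbb E[\|g_j\|^2\mathbf 1_{\mathcal B}]\le2kC^2e^{-p\varepsilon^2/16}.$$

Row $j$ of $Y-\bar Y$ is a convex combination, over agents, of the vectors $\mathbb E[g_j\mathbf 1_{\mathcal B}\mid\Theta]$. Apply Jensen's inequality and sum over $j$.

(b) We may assume $\mathbb E\|\hat Y\|^2<\infty$. Let $U_i$ be the sum of $Z-\beta_i\Theta$ over the records of agent $i$, and put $M_i=\mathbb E[U_i\mid\Pi,\Theta]$.

*Privacy bounds each $M_i$.* Given $\Theta$ and all other matrices $Z$, the mutual information between one $Z$ and $\Pi$ is at most $\rho$. Indeed, it is at most the mean divergence from the law of $\Pi$ with that record blanked. The matrices are independent given $\Theta$, so the chain rule gives $I(U_i;\Pi\mid\Theta)\le n\rho$.

Since $U_i\sim\mathcal N(0,nI)$, the Donsker–Varadhan inequality gives $\|\mathbb E_PU_i\|^2\le2n\,\mathrm{KL}(P\,\|\,\mathcal N(0,nI))$ for every law $P$. Applying it to the posterior law yields

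$$\mathbb E\|M_i\|^2\le2\rho n^2=\tau d .$$

*Different agents are orthogonal.* Given $\Theta$, the agents' matrices and coins are independent across agents. Each message depends on one agent and on earlier messages, so this independence survives conditioning on $\Pi$. For $i\ne i'$,

$$\mathbb E\langle BM_i,BM_{i'}\rangle=\mathbb E\langle BU_i,BU_{i'}\rangle=0 .$$

Also $\mathbb E[M_i\mid\Theta]=0$.

*The error correlates with the score.* The gradient in $\Theta$ of the joint log-density is

$$\Psi=-J\Theta+\sum_i\beta_iU_i .$$

It has mean zero given all the matrices $Z$ and the coins, so $\mathbb E\langle\hat Y,B\Psi\rangle=0$. A direct computation gives $\mathbb E\langle S\Theta,B\Psi\rangle=-p\operatorname{tr}SB$. Hence

$$\mathbb E\langle\hat Y-Y,B\Psi\rangle=\frac{\sqrt p\,\operatorname{tr}SB}{1+\varepsilon}.$$

Since $\hat Y-Y$ is a function of $(\Pi,\Theta)$, we may replace $\Psi$ by $\bar\Psi=-J\Theta+\sum_i\beta_iM_i$. The first two steps give

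$$\mathbb E\|B\bar\Psi\|^2\le p\operatorname{tr}(BJB)+\tau db .$$

Cauchy–Schwarz proves the claim. $\square$

For Theorem 2, take one agent with losses $h_{1,Z}$, and set $D_1=I$, $\beta_1=1$ and $p=d-k$. Clipping is inactive at the models, so the target of estimation is $\bar Y$. Projecting an estimate onto $\mathbb R^p$ can only reduce its error.

*Proof of (a).* By Theorem 1 and $\Gamma^2\ge kC^2$, the release (2) has error at most

$$\frac{\Gamma^2}\tau+\frac{kC^2}n\le\Big(1+\frac{2\rho n}d\Big)\frac{\Gamma^2}\tau .$$

For the lower bound, apply Lemma 3 with parameter $\varepsilon'=\varepsilon/8$, with $\Phi_1=K$ from Lemma 1, and with $J=I/\varepsilon'$ and $B=I$. For large $A_\varepsilon$,

$$\mathbb E\|\hat Y-Y\|^2\ge\frac{\Gamma^2}{(1+\varepsilon')^2(k/\varepsilon'+\tau d/p)}\ge\Big(1-\frac\varepsilon2\Big)\frac{\Gamma^2}\tau .$$

The bound in Lemma 3(a) is at most $2k\tau e^{-p\varepsilon'^2/16}$ times $\Gamma^2/\tau$. This factor tends to zero as $A_\varepsilon$ grows. The triangle inequality in $L^2$ finishes the proof.

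*Proof of (b).* Let $Q=Q_c$ at a minimizer of (4), which exists by compactness. Write $\mathcal E=H(c)$.

Since $C^2\mathbf 1^\top Q\mathbf 1\le\mathcal E$, the operator $Q$ has an eigenvalue $q\le\mathcal E/(kC^2)$. From $1/q-2\le\psi(q)\le\tau$ we obtain

$$kC^2\le(\tau+2)\,\mathcal E .\tag{6}$$

The error of the calibrated release has three parts.

- Its squared bias is at most $\mathcal E$, by (1) and $\min\{q,1\}^2\le q$.
- Its privacy variance is $(\mathcal E/\tau)\operatorname{tr}\psi(Q)\le\mathcal E$.
- Its sampling variance is at most $kC^2/n\le4\mathcal E$, by (6) and $d\ge\rho n$.

This proves the upper bound.

For the lower bound, $\psi$ is convex and continuously differentiable, with $\psi'(q)=-(q^{-2}-1)_+$. Large conductances are strictly feasible. So there is a multiplier $t^2\ge0$ with

$$t^2(e_j-e_l)^\top(Q^{-2}-I)_+(e_j-e_l)\le\ell_{jl}^2,$$

and equality holds whenever $c_{jl}>0$. Some conductance is positive, so $t>0$ and $\operatorname{tr}\psi(Q)=\tau$. Multiplying by $c_{jl}$ and summing gives

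$$\mathcal E=t^2\nu,\qquad \nu=\operatorname{tr}(Q^{-1}-Q)_+ .$$

The matrix $\Phi_1=t(Q^{-2}-I)_+^{1/2}$ is therefore admissible. Take $B=(I-Q^2)_+^{1/2}$, $J=I$ and $\varepsilon=1$. Comparing eigenvalues gives

$$\operatorname{tr}\Phi_1B=t\nu,\qquad \operatorname{tr}B^2\le\nu,\qquad \tau\le\nu .$$

Since $d/p\le2$, Lemma 3(b) yields $\mathbb E\|\hat Y-Y\|^2\ge\mathcal E/12$. By Lemma 3(a) and (6), replacing $Y$ by $\bar Y$ leaves at least $\mathcal E/13$ when $A$ is large. $\square$

## Appendix C. Proof of Theorem 3

The noise in each round depends on the current models. We use (5) to split it into a term determined by $X^*$ and a term absorbed by the contraction.

Let $\hat{\mathcal F}_j$ be the empirical version of $\mathcal F_j$, and put

$$\gamma=1/\kappa,\qquad \tau_t=2\rho_tn^2/d,\qquad E_t=\frac1N\sum_j\mathbb E\|x_t^j-x_j^*\|^2 .$$

Let $s_j=\nabla\hat{\mathcal F}_j(x_j^*)-\nabla\mathcal F_j(x_j^*)$. By independence and (5),

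$$\frac1N\sum_j\mathbb E\|s_j\|^2\le\frac{C^2\|\mathbf W\|^2}{Nn}\le\frac\Lambda n .$$

Clipping is inactive on the unit ball. The point $x_j^*$ is the projection of $x_j^*-\nabla\mathcal F_j(x_j^*)/L$, and the map $x\mapsto x-\nabla\hat{\mathcal F}_j(x)/L$ is $(1-\gamma)$-Lipschitz. Before noise and projection, the squared distance between the two steps is thus at most

$$\Big((1-\gamma)\|x^j_{t-1}-x_j^*\|+\frac{\|s_j\|}L\Big)^2\le(1-\gamma)\|x^j_{t-1}-x_j^*\|^2+\frac{\|s_j\|^2}{\gamma L^2}.$$

Given the data and the past, the agents' noises are independent and centered. By Theorem 1, the aggregated noise has mean square $\Lambda(X_{t-1})/\tau_t$ per agent. Projection is nonexpansive, so (5) gives

$$E_t\le\Big(1-\gamma+\frac2{\tau_t}\Big)E_{t-1}+\frac{2\Lambda}{L^2\tau_t}+\frac{\Lambda}{\gamma L^2n}.$$

Since $\tau_t\ge\tau/(2T)\ge4\kappa$, the first factor is at most $1-\gamma/2\le r^2$. We also have $\tau_t\ge\frac\tau2(1-r)r^{T-t}$ and $E_0\le1$. Unrolling the recursion gives

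$$E_T\le e^{-\gamma T/2}+\frac{4\Lambda}{L^2\tau(1-r)^2}+\frac{2\Lambda}{\gamma^2L^2n}\le\frac1{N\tau}+\frac{64\Lambda}{\mu^2\tau}+\frac{2\Lambda}{\mu^2n}.$$

Strong convexity at two antipodal unit vectors implies $C\ge\mu$. By (5), $1/N\le\Lambda/\mu^2$, which completes the proof. $\square$

## Appendix D. Proof of Theorem 4

We choose a hard family adapted to $X^*$, add it to the given instance, and show that accurate models would estimate $Y$ too well. Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$ and $\sigma=\sqrt{N\Lambda/\tau}$.

*The prior.* Use the hard family with the models $X^*$, so that $k=N$. Take $\varepsilon=1$, and let $\mathbb R^p$ be the orthogonal complement of the span of $X^*$, so that $p\ge d/2$.

Let $K_i$ be agent $i$'s matrix from Lemma 1, padded with zeros. With $\Gamma_{\max}=\max_i\Gamma_i$, set

$$D_i=\operatorname{diag}(w_{i1},\dots,w_{iN}),\qquad \Phi_i=K_iD_i,\qquad \beta_i=\Gamma_i/\Gamma_{\max}.$$

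Then $S\succeq0$, $b=N\Lambda/\Gamma_{\max}^2$ and $\operatorname{tr}S=\Gamma_{\max}b$. Choose

$$J=I+\frac{\tau}{\Gamma_{\max}}S .$$

The hypothesis on $\tau$ gives $\operatorname{tr}J=N+\tau b\le2\tau b$. We obtain

$$\|\hat Y-Y\|_{L^2}\ge\frac\sigma4,\qquad \|Y\|_{L^2}\le\frac\sigma2,\qquad \|\bar Y-Y\|_{L^2}\le\frac\sigma{20}.\tag{7}$$

The first inequality is Lemma 3(b) with $B=I$. The second follows from

$$4\,\mathbb E\|Y\|^2=\operatorname{tr}(SJ^{-1}S)\le\Gamma_{\max}\operatorname{tr}S/\tau=\sigma^2 .$$

The third follows from Lemma 3(a), the bound $\sigma^2\ge C^2/\tau$ and the hypothesis on $d$.

*The instances.* Write $x=(u,y)$, with $u$ in the span of $X^*$ and $y\in\mathbb R^p$. Give agent $i$ the losses

$$f_i(u,0)+\frac\mu2\|y\|^2+\eta\,h_{i,Z}(x),\qquad \eta=\frac{\mu}{20(L+C)} .$$

They are $\mu/2$-strongly convex and $2L$-smooth. On the unit ball their gradients have norm at most $C+\mu+\eta(C+2L)\le3C$.

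Since $x_j^*$ is interior, $\nabla\mathcal F_j(x_j^*)=0$. The new neighborhood objective therefore has gradient $\eta\bar y_j$ at $x_j^*$. Its unconstrained minimizer $x_j'=(u_j',y_j')$ satisfies

$$\|x_j'-x_j^*\|\le\frac{2\eta\|\bar y_j\|}\mu=\frac{\|\bar y_j\|}{10(L+C)}.\tag{8}$$

As $\|\bar y_j\|\le C$, this point lies inside the unit ball and is the new optimal model. Inequalities (7) and (8) prove (a).

*The reduction.* The $y$-component of the optimality condition at $x_j'$, together with the $L$-smoothness of $h_{i,Z}$, gives

$$\Big\|\frac\mu\eta y_j'+\bar y_j\Big\|\le L\|x_j'-x_j^*\|\le\frac{\|\bar y_j\|}{10}.$$

Given a protocol's outputs $\hat X$, let row $j$ of $\hat Y$ be $-\mu/\eta$ times the $y$-component of $\hat x_j$. By (7),

$$\frac\mu\eta\|\hat X-X'\|_{L^2}\ge\|\hat Y-\bar Y\|_{L^2}-\frac{\|\bar Y\|_{L^2}}{10}\ge\Big(\frac14-\frac1{20}-\frac{11}{200}\Big)\sigma\ge\frac\sigma7 .$$

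Since $\mu/\eta=20(L+C)$, squaring and dividing by $N$ proves (b). $\square$

## Appendix E. Proof of Corollary 1

Because $d\ge\rho n$, we have $1/n\le2/\tau$. Theorem 3 therefore reduces the upper bounds to bounds on $\Lambda$. We use one standard estimate. If $x$ and $x'$ minimize $\mu$-strongly convex functions $\mathcal F$ and $\mathcal F'$ over the ball, adding their optimality inequalities gives

$$\|x-x'\|\le\|\nabla\mathcal F(x)-\nabla\mathcal F'(x)\|/\mu .\tag{9}$$

For the lower bounds, we apply Theorem 4 to $f_i(x)=\frac12\|x-v_i\|^2$ with $\|v_i\|\le1/2$. These losses have constants $(1,1,2)$, and $x_j^*=\sum_iw_{ij}v_i$. In each example the models span $O(\ln N)$ dimensions and all $\Gamma_i$ are equal by symmetry. Thus the hypotheses hold, and $\tau\mathcal R^*\gtrsim\Lambda$.

**(a)** Let $\bar x$ minimize $\mathcal F=\frac1N\sum_if_i$ over the ball. The vectors $\nabla f_i(\bar x)-\nabla\mathcal F(\bar x)$ sum to zero and have mean square at most $C^2$. By (9),

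$$\frac1N\sum_j\|x_j^*-\bar x\|^2\le\lambda^2C^2/\mu^2 .$$

Comparing with the constant configuration in (5) gives $\sqrt\Lambda\le C/\sqrt\Delta+\kappa\lambda C$. For the lower bound, take all $v_i=0$, so that $\Lambda=4/\Delta$.

**(b)** Put

$$\Sigma=\sum_{\omega\in\mathbb Z^m,\ \|\omega\|_\infty<q/2}\frac1{1+\|\omega\|^2}.$$

This sum has order $1$, $\ln q$ and $q^{m-2}$ for $m=1$, $m=2$ and $m\ge3$, respectively. It suffices to show that the worst-case $\Lambda$ has order $\Sigma/\Delta$.

*Upper bound.* Agents that differ by a unit vector share all but a $1/q$ fraction of their neighbors. By (9), their optimal models are within $2C/(\mu q)$ of each other.

Let $\mathcal L$ be the grid Laplacian of one neighborhood cube, and let $Q=I+q^2\mathcal L$ on $\mathbb R^\Delta$. Every admissible $\Phi$ has $\operatorname{tr}(\Phi^\top Q\Phi)=O(\Delta)$. The eigenvalues of $\mathcal L$ are

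$$\sum_{l=1}^m4\sin^2\frac{\pi\omega_l}{2q}\ge\frac{4\|\omega\|^2}{q^2},\qquad \omega\in\{0,\dots,q-1\}^m,$$

so $\operatorname{tr}Q^{-1}=O(\Sigma)$. Cauchy–Schwarz gives $(\operatorname{tr}\Phi)^2=O(\Delta\Sigma)$. By Lemma 1, $\Gamma_i^2=O(\Sigma/\Delta)$.

*Lower bound.* Take

$$v_i=\frac1{2\sqrt m}\Big(\cos\frac{\pi i_l}q,\ \sin\frac{\pi i_l}q\Big)_{l\le m}.$$

Then $x_j^*=v_j/(q\sin(\pi/2q))$. For $j,j'$ in one cube,

$$\|x_j^*-x_{j'}^*\|\ge\frac{2\|j-j'\|}{\pi q\sqrt m}.$$

Identify the cube with $\mathbb Z_q^m$. Let $\Phi$ be the real symmetric circulant matrix whose eigenvalue at frequency $\omega$, for $\|\omega\|_\infty<q/2$, is

$$\frac{a\sqrt{\Delta/\Sigma}}{1+\|\omega\|^2},\qquad a=\frac1{\pi^2\sqrt m}.$$

By Parseval's identity, its rows satisfy $\|\phi_j\|\le a$ and $\|\phi_j-\phi_{j'}\|\le2\pi a\|j-j'\|/q$. Hence $\Phi$ is admissible, and

$$\Gamma_i\ge\operatorname{tr}\Phi/\Delta=a\sqrt{\Sigma/\Delta}.$$

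**(c)** Let the agents be the elements of $\{\pm1\}^m$, with $m=\lceil64\ln\Delta\rceil$. Draw $\Delta$ generators whose coordinates are independent signs of mean $\lambda_0$. Join each agent to its coordinatewise products with the generators. The eigenvalues of $\mathbf W$ are the averages of the characters over the generators.

We apply Hoeffding's inequality twice.

- Two generators differ in fewer than $m/4$ coordinates with probability at most $e^{-m/32}\le\Delta^{-2}$.
- A character of degree $s$ has average farther than $\lambda_0/2$ from $\lambda_0^s$ with probability at most $2e^{-\Delta\lambda_0^2/8}$.

For large $A$, a union bound gives generators for which none of these events occurs. Then $\lambda\le3\lambda_0/2$, and every coordinate character has eigenvalue at least $\lambda_0/2$.

Take $v_i=i/(2\sqrt m)$. The optimal models of any two neighbors of an agent are at least $\lambda_0/4$ apart. Lemma 2(b) gives $\Lambda\ge\lambda_0^2/32$, and part (a) supplies the matching upper bound. $\square$
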